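\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\H{\mathbf{H}}
\def\K{\mathbf{K}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A limit theorem for tame location statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\colon\R^n\to\R$ be nondecreasing in each variable, commute with translations and
vanish at the origin, and let $\K(X)$ be the value of $K$ at $n$ independent copies of a random
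variable $X$. We prove that, under a $\log\log$ integrability condition on $K$ at the origin,
the iterates $\K^{(N)}(X)$ converge in distribution for every bounded $X$. The limit takes at most
two values, and it is a constant unless $K$ agrees near the diagonal with a selector.
The condition holds for every positively homogeneous $K$ other than a projection; neither
convexity nor smoothness is required. This extends the limit theorem for selectors of Durango,
Fern\'andez, Fern\'andez and Gonz\'alez. We show that the $\log\log$ threshold is sharp.
For homogeneous $K$ which are not selectors and are not comparable with a projection, we
obtain an exponential rate, also for unbounded $X$ with enough moments.
\end{abstract}

\maketitle

\section{Introduction}

Given a function $K\colon\R^n\to\R$, with $n\ge2$, and a random variable $X$, write $\K(X)$ for the
result of evaluating $K$ at $n$ independent copies of $X$, and $\K^{(N)}(X)$ for the result
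of repeating this operation $N$ times. Durango, Fern\'andez, Fern\'andez and Gonz\'alez
\cite{DFFG} determined the limit of these iterates when $K$ is a \textbf{selector}, that is, a continuous
function whose value is always one of its arguments: apart from projections, the limit is a quantile of $X$.
They also pointed out an analogy with the law of large numbers, in which $K$ is a linear average.
Here we prove a theorem for a class of functions that contains both selectors and averages.

A \textbf{location statistic} is a function $K\colon\R^n\to\R$ which is \textit{nondecreasing} in each
variable and satisfies $K(0,\dots,0)=0$ and
$$
K(x_1+c,\dots,x_n+c)=K(x_1,\dots,x_n)+c\,,\quad\text{for all } x\in\R^n,\ c\in\R\,.
$$
Its \textbf{deficits} measure how much of the displacement of a single coordinate is lost:
\begin{equation}\label{eq:deficits}
\psi_+(t)=\min_i\big(t-K(te_i)\big)\,,\qquad \psi_-(t)=\min_i\big(t+K(-te_i)\big)\,,\qquad t\ge0\,,
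\end{equation}
where $e_1,\dots,e_n$ is the standard basis. We call $K$ \textbf{tame} if
\begin{equation}\label{eq:loglog}
I(\psi):=\int_0^1\log\log\frac{e}{\psi(t)}\,dt<\infty\,,\quad\text{for }\psi=\psi_+\text{ or for }\psi=\psi_-\,.
\end{equation}
This allows deficits as small as $\exp(-\exp(t^{-\beta}))$ with $\beta<1$. Every positively homogeneous
location statistic other than a projection is tame.

\smallskip
The main result, Theorem \ref{th:main}, states that \textit{if $K$ is a tame location statistic and $X$ is
bounded, then $\K^{(N)}(X)$ converges in distribution}. The limit is a constant unless $K$ agrees near
the diagonal with a selector, and then it takes at most two values. Selectors commute with
increasing changes of variable, so for them boundedness is no restriction, and the statement
includes the convergence proved in \cite{DFFG}.

Condition \eqref{eq:loglog} is sharp as a lower bound on the deficits. For every nondecreasing
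$1$-Lipschitz $\psi$ with $0<\psi(t)\le t/2$ on $(0,1]$ and $I(\psi)=\infty$, Theorem \ref{th:sharp} provides a location
statistic with $\psi_\pm\ge\psi$ on $[0,1]$ whose iterates on a uniform variable oscillate forever between $0$ and $1$.
Theorem \ref{th:rate} treats unbounded variables, under a moment condition depending on $K$, when
$K$ is not a selector near the diagonal. For homogeneous $K$ it also gives an exponential rate, and the critical
moment exponent is optimal.

\smallskip
The theory of selectors rests on the identity $F_{\K(X)}=h(F_X)$ between distribution functions, with $h$ a
polynomial. This reduction to one dimension goes back to Moore and Shannon \cite{MoSh}, and it also underlies the
work on minimax trees in \cite{Pe,ADN,MaSt}. The laws of large numbers for nonlinear $K$ of Shneiberg \cite{Sh},
Wehr \cite{We}, Li and Rogers \cite{LR} and Jordan \cite{Jo} rest instead on convexity, or on domination by a
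linear average. A general location statistic has none of these properties. We prove first that its iterates concentrate, by the
sharp threshold method of \cite{Ru,KKL,Ta}, and then that the point around which they concentrate cannot drift.
Only the second step requires \eqref{eq:loglog}. The theorem of \cite{DFFG} is used, not reproved,
in the case where $K$ is a selector near the diagonal.

\medskip
Section \ref{sec:game} presents a motivating game, and Section \ref{sec:location} the elementary properties of
location statistics. Concentration is proved in Section \ref{sec:concentration}, and the drift is
bounded in Section \ref{sec:stability}. Section \ref{sec:limit} contains the limit theorem, its
sharpness and the rate of convergence. In Section \ref{sec:comparison} we return to the earlier laws of large numbers.

\subsection{Notation and preliminaries}\label{sec:notation}

\subsubsection*{Vectors and trees.}
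We write $\one_A$ for the indicator vector of $A\subset\{1,\dots,n\}$, $\one=(1,\dots,1)$, and
$\osc x=\max_ix_i-\min_ix_i$. \textit{Homogeneous} means $K(\lambda x)=\lambda K(x)$ for all $\lambda>0$.

Place numbers at the leaves of the $n$-ary tree of height $N$ (leaves have height $0$), and give to every other vertex the value of
$K$ at the values of its children. The value of the root is a function $K^{(N)}$ of $n^N$ variables. With
$X_1,X_2,\dots$ independent copies of $X$, we put
$$
Y_N=K^{(N)}(X_1,\dots,X_{n^N})\,.
$$
This is a version of $\K^{(N)}(X)$, and almost sure statements refer to it. Its law is $\mu_N$. We let $\K$ act on
laws as well as on variables. A \textit{limit point} is a weak limit of a subsequence of $(\mu_N)$.
For every $p>0$ we write $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsubsection*{Selectors.}
The following facts are proved in \cite[Sections 4, 6 and 7]{DFFG}. The selectors are the functions
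$H(x)=\max_{A\in\mathcal S}\min_{i\in A}x_i$, where $\mathcal S$ is a nonempty family of nonempty sets.
Each has a \textit{module}, a polynomial $h$ with $F_{\H(X)}=h(F_X)$ for all $X$. If $H$ is not a projection, $h$
has a fixed point $\omega_H\in[0,1]$, the \textit{Sperner point}, such that for $0<t<1$
\begin{equation}\label{eq:module}
h^{(N)}(t)\to0\ \text{ if }t<\omega_H\,,\qquad h^{(N)}(t)\to1\ \text{ if }t>\omega_H\,.
\end{equation}
Moreover, $\omega_H=1$ if and only if $H(e_i)=1$ for some $i$, and $\omega_H=0$ if and only if $H(-e_i)=-1$ for some $i$.

\subsubsection*{Hypercontractivity.}
Let $\Omega$ be a finite probability space all of whose points have mass at least $\lambda>0$. A function $f$ on the
product space $\Omega^M$ has an orthogonal (Efron--Stein) decomposition $f=\sum_{S}f_S$, over
$S\subset\{1,\dots,M\}$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The
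General Hypercontractivity Theorem \cite[Chapter 10]{OD}, with exponent $4$, asserts that
\begin{equation}\label{eq:hyper}
\sum_S\rho^{2|S|}\|f_S\|_2^2\le\|f\|_{4/3}^2\,,\quad\text{where }\rho=\lambda^{1/4}/\sqrt3\,.
\end{equation}

\section{Adding chance moves to Zermelo's game}\label{sec:game}

In the game that motivates \cite{DFFG}, a maximizing and a minimizing player take turns making binary choices, and the
final positions carry independent payoffs distributed as $X$. One round corresponds to the selector
$$
M\!m(x_1,x_2,x_3,x_4)=\max\big(\min(x_1,x_2),\min(x_3,x_4)\big)\,.
$$
If the payoffs are $0$ or $1$ and $\P(X=0)=(3-\sqrt5)/2$, the value of the game has the law of $X$ no matter how many rounds are played.

Now let each round begin with the toss of a fair coin, whose outcome is a third binary choice, and let the players
optimize the expected payoff. The value of the game with $N$ rounds is $\mathbf G^{(N)}(X)$, where
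$$
G(x_1,\dots,x_8)=\tfrac12\,M\!m(x_1,\dots,x_4)+\tfrac12\,M\!m(x_5,\dots,x_8)\,.
$$
The function $G$ creates new values at each step, so it has no module. Also $G(\pm e_i)=0$ for all $i$. Hence, if
$X$ is a Bernoulli variable with mean $t$, then $\E\,\mathbf G(X)=O(t^2)$ and $1-\E\,\mathbf G(X)=O((1-t)^2)$. The mean
may thus move in either direction, and $G$ lies neither above nor below a linear average.

But $G$ is a homogeneous location statistic and not a selector. Theorem \ref{th:rate} will show that the value of this game converges
exponentially fast to a constant as soon as $\E|X|^p<\infty$ for some $p>0$. With the coin, there is no longer a critical Bernoulli payoff.

\section{Location statistics}\label{sec:location}

From now on, $K$ is a location statistic. Since $x\le y+\|x-y\|_\infty\one$, we have (compare \cite{CT})
\begin{equation}\label{eq:lip}
\min_ix_i\le K(x)\le\max_ix_i\,,\qquad |K(x)-K(y)|\le\|x-y\|_\infty\,.
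\end{equation}
In particular $\K$ is weakly continuous, and the deficits are nondecreasing and $1$-Lipschitz, with $0\le\psi_\pm(t)\le t$.
Each $K^{(N)}$ is again a location statistic.

The \textit{dual} $K^*(x)=-K(-x)$ is a location statistic with $\psi_+$ and $\psi_-$ interchanged. The rescaled
statistic $K(Rx)/R$ has deficits $\psi_\pm(Rt)/R$, and this change does not affect the finiteness of $I(\psi_\pm)$.
So, when $X$ is bounded, we may assume that $0\le X\le1$.

We say that $K$ is \textbf{locally a selector} if there are a selector $H$ and $d>0$ such that $K(x)=H(x)$
whenever $\osc x\le d$. As selectors are homogeneous, $H$ is then unique. If $H$ is a projection, $K$ is
\textbf{locally a projection}. A homogeneous $K$ which is locally a selector is a selector.

\begin{lemma}\label{lem:rigid}
Let $d>0$.
\begin{itemize}
\item[\rm a)] If $K(\{0,d\}^n)\subset\{0,d\}$, then $K$ agrees with a selector on $\{\osc x\le d\}$.
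\item[\rm b)] If $K(de_i)=d$, then $K(x)\ge x_i$ on $\{\osc x\le d\}$. If $K(-de_j)=-d$, then $K(x)\le x_j$ there.
\item[\rm c)] $K$ is not locally a projection if and only if at least one of $\psi_+$, $\psi_-$ is positive on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The family $\mathcal U=\{A: K(d\one_A)=d\}$ is closed under taking supersets, contains $\{1,\dots,n\}$, and does not contain
$\emptyset$. Let $H(x)=\max_{A\in\mathcal U}\min_{i\in A}x_i$. Suppose that $\osc x\le d$, and put $t=H(x)$. Then
$A=\{i:x_i\ge t\}\in\mathcal U$, $B=\{i:x_i>t\}\notin\mathcal U$, and
$$
(t-d)\one+d\one_A\le x\le t\one+d\one_B\,.
$$
Applying $K$ gives $t\le K(x)\le t$.

b) Apply $K$ to $(x_i-d)\one+de_i\le x\le(x_j+d)\one-de_j$.

c) If each deficit vanishes at some positive point, both vanish at a common $d>0$. By b), there are $i,j$ with
$x_i\le K(x)\le x_j$ whenever $\osc x\le d$, and this forces $i=j$. The converse is clear.
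\end{proof}

The numbers $d\ge0$ such that $K(\{0,d\}^n)\subset\{0,d\}$ form a closed set, which by a) is an interval containing $0$.
We denote its supremum by $d_K\in[0,\infty]$. Thus $K$ is locally a selector exactly when $d_K>0$.

By c), a tame statistic is never locally a projection. In the usual classes of functions the converse holds.

\begin{example}\label{ex:tame}
1) Suppose that $K$ is not locally a projection. If $K$ is homogeneous, or locally a selector, the deficits are linear near $0$ and
one of them is positive, so $K$ is tame. This covers convex combinations of order statistics, and
all finite compositions of maxima, minima and weighted averages, other than projections. If $K$ is semialgebraic it is tame too, because a positive
semialgebraic function is bounded below near $0$ by a power of $t$.

2) Suppose that $K$ is differentiable at $0$. Its gradient $w$ there is a probability vector. If $w$ is not one of the $e_i$, then
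$\psi_\pm(t)\sim(1-\max_iw_i)\,t$ as $t\to0$, and both $I(\psi_+)$ and $I(\psi_-)$ are finite. Such a $K$ is not locally a selector,
since some $w_i$ lies in $(0,1)$.
\end{example}

\section{Concentration of the iterates}\label{sec:concentration}

Tameness plays no role in this section.

\subsection{Influence of a leaf}

Let $f$ be a function of independent variables $X_v$. The \textit{influence} of $v$ is $a_v=\E|f-f^v|$, where $f^v$ is
obtained from $f$ by replacing $X_v$ with an independent copy $X_v'$.

\begin{lemma}\label{lem:influence}
Suppose that $K$ is not locally a projection. There is a sequence $\beta_N\to0$, depending only on $K$, such that for every
$X$ with values in $[0,1]$ all the influences of $K^{(N)}(X_1,\dots,X_{n^N})$ are at most $\beta_N$.
\end{lemma}

\begin{proof}
Passing to $K^*$ and $1-X$ if necessary, we may assume that $\psi_+>0$ on $(0,\infty)$. Fix a leaf, and let $Z_k$ and $Z_k'$ be the
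values of its ancestor of height $k$ before and after the replacement. Both have law $\mu_k$, and $D_k=|Z_k-Z'_k|$ is
nonincreasing in $k$ by \eqref{eq:lip}. It suffices to find, for each $\eps\in(0,1)$, a number $\gamma=\gamma(K,\eps)>0$ such that
$$
\E D_k\ge3\eps\quad\Longrightarrow\quad \E D_{k+1}\le\E D_k-\gamma\,,
$$
for then $\E D_N<3\eps$ whenever $N>1/\gamma$.

Divide $[0,1]$ into $m$ intervals of length $1/m\le\psi_+(\eps)/4$, and call an interval \textit{heavy} if its $\mu_k$-measure is at
least $\eps/(2m)$. With probability at least $1-\eps$, both $Z_k$ and $Z_k'$ lie in heavy intervals. If $\E D_k\ge3\eps$, then
$\P(D_k\ge\eps)\ge2\eps$. So, with probability at least $\eps$, we have $D_k\ge\eps$ and $z=\min(Z_k,Z_k')$ lies in a heavy interval.

The values of the $n-1$ siblings of the ancestor are independent, have law $\mu_k$, and are independent of $(Z_k,Z_k')$.
Given the preceding event, they all fall in the interval containing $z$ with probability at least $(\eps/2m)^{n-1}$.
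When they do, the two values of the parent are within $1/m$ of $z$ and of $z+K(D_ke_i)$ respectively, where $i$ is the position of
the ancestor among its siblings. Therefore
$$
D_{k+1}\le D_k-\psi_+(\eps)+2/m\le D_k-\psi_+(\eps)/2\,.
$$
We may take $\gamma=\eps\,(\eps/2m)^{n-1}\psi_+(\eps)/2$.
\end{proof}

The next lemma is a form of the standard argument of Kahn, Kalai and Linial \cite{KKL} and Talagrand \cite{Ta}; see also \cite{BKS} for the use
of this method to bound variances. We include the short proof.

\begin{lemma}\label{lem:kkl}
Let $X_1,\dots,X_M$ be independent, with a common law on a finite set $\Omega\subset\eta\mathbb Z$ whose points have mass at least
$\lambda$. Let $f\colon\Omega^M\to[0,1]$ be nondecreasing in each variable, with all influences at most $\beta$. Then, for every
integer $r\ge1$, and with $\rho$ as in \eqref{eq:hyper},
$$
\Var f\le\frac2\eta\Big(\frac1r+\rho^{-2r}\beta^{1/2}\Big)\sum_v\Cov(f,X_v)\,.
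$$
\end{lemma}

\begin{proof}
Let $\Delta_vf=\sum_{S\ni v}f_S$, which is $f$ minus its average over $X_v$. Then $|\Delta_vf|\le1$ and
$\E|\Delta_vf|\le a_v$, so that $\|\Delta_vf\|_2^2\le a_v$ and $\|\Delta_vf\|_{4/3}^2\le a_v^{3/2}$. Applying \eqref{eq:hyper} to each $\Delta_vf$,
\begin{align*}
\Var f&=\sum_{|S|>r}\|f_S\|_2^2+\sum_{1\le|S|\le r}\|f_S\|_2^2\\
&\le\frac1r\sum_v\|\Delta_vf\|_2^2+\rho^{-2r}\sum_v\|\Delta_vf\|_{4/3}^2
\le\Big(\frac1r+\rho^{-2r}\beta^{1/2}\Big)\sum_va_v\,.
\end{align*}
By monotonicity, $\Cov(f,X_v)=\frac12\E[(f-f^v)(X_v-X_v')]\ge\eta\,a_v/2$.
\end{proof}

\subsection{Gaps of the support}

Lemmas \ref{lem:influence} and \ref{lem:kkl} will give concentration for most small perturbations of the law of $X$.
Translations allow us to transfer this to $X$ itself, with an error equal to the largest gap of its support. A \textit{gap} of a
compact set $S\subset\R$ is a bounded component of $\R\setminus S$. We write $g(S)$ for the largest length of a gap, with $g(S)=0$ if there is none.

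\begin{lemma}\label{lem:gap}
Suppose that $K$ is not locally a projection and that $0\le X\le1$. Then the support of every limit point has diameter at most
$g=g(\supp\mu_0)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $\nu_0$ be the law of $\eta\lfloor X/\eta\rfloor$, and let $x_1<\dots<x_m$ be its atoms. The interval
$(x_j+\eta,x_{j+1})$, if nonempty, is contained in a gap of $\supp\mu_0$. Hence $x_{j+1}-x_j\le g+\eta$.

Let $\nu_s$ be the probability proportional to $e^{sx}\nu_0(dx)$, and $F_s$ its distribution function. For $s\ge0$ we have
$F_s\le F_0$. By continuity there is $s_0>0$ such that $F_0(x_j)\le F_s(x_{j+1})$ for all $j<m$ and $0\le s\le s_0$.
For these $s$, generate $X$ and a variable $X^s$ with law $\nu_s$ as nondecreasing functions of the same uniform variable. When
$\eta\lfloor X/\eta\rfloor=x_j$, the variable $X^s$ equals $x_j$ or the next atom. So
\begin{equation}\label{eq:coupling}
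X-\eta\le X^s\le X+g+\eta\,.
\end{equation}

Let $c_N(s)$ and $V_N(s)$ be the mean and the variance of $\K^{(N)}(X^s)$. Differentiating the finite sum that defines $c_N$ gives
$c_N'(s)=\sum_v\Cov(K^{(N)},X^s_v)$, a version of Russo's formula. The atoms of $\nu_s$ have mass at least some $\lambda>0$, uniformly for
$0\le s\le s_0$. Since $0\le c_N\le1$, Lemmas \ref{lem:influence} and \ref{lem:kkl} give
$$
\int_0^{s_0}V_N(s)\,ds\le\frac2\eta\Big(\frac1r+\rho^{-2r}\beta_N^{1/2}\Big)\,,\quad\text{for every }r\ge1\,.
$$
The integral therefore tends to $0$, and there are $s_N\in[0,s_0]$ with $V_N(s_N)\to0$. Using the coupling \eqref{eq:coupling}
independently at each leaf, and the fact that $K^{(N)}$ is a location statistic, we obtain
$$
\P\big(c_N(s_N)-g-2\eta\le Y_N\le c_N(s_N)+2\eta\big)\to1\,.
$$
So every limit point is carried by an interval of length $g+4\eta$, and $\eta$ is arbitrary.
\end{proof}

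The iteration itself fills in the gaps, except those on which $K$ acts as a selector.

\begin{theorem}\label{th:conc}
Let $K$ be a location statistic which is not locally a projection, and let $X$ be bounded. Then the support of every limit point has
diameter at most $d_K$. In particular, if $K$ is not locally a selector, then $\Var\K^{(N)}(X)\to0$.
\end{theorem}

\begin{proof}
Assume that $0\le X\le1$, and let $S_N=\supp\mu_N$. Then $S_{N+1}=K(S_N^n)\supset S_N$. The closure $S$ of $\bigcup_NS_N$ is compact and
satisfies $K(S^n)\subset S$. If $(a,b)$ is a gap of $S$, then
$$
K(\{a,b\}^n)\subset S\cap[a,b]=\{a,b\}\,,
$$
and so $b-a\le d_K$. Given $\eps>0$, compactness yields $M$ such that every point of $S$ is within $\eps$ of $S_M$. Then
$g(S_M)\le d_K+2\eps$. Apply Lemma \ref{lem:gap} to $Y_M$ in place of $X$, which does not change the limit points, and let $\eps\to0$.
If $d_K=0$, all limit points are point masses, and the variance tends to $0$.
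\end{proof}

\section{Stability of upper bounds}\label{sec:stability}

Concentration does not imply convergence. An event of tiny probability will occur at some leaf once the tree is tall enough, and it may
then move the root. We now bound the total displacement that can arise in this way. Put
$$
T_j=2^{2^j+3}\quad(j\ge0)\,,\qquad\text{so that}\qquad T_0=16\,,\quad T_{j+1}=T_j^2/8\ge2T_j\,.
$$
Let $\delta_j$ be the length of the interval $\{t\in[0,1]:\psi_+(t)<2/T_j\}$, and let $\eps_j=\sum_{i\ge j}\delta_i$.
For $0<y\le 1$, the number of indices $j$ with $y<2/T_j$ differs from $\log_2\log(e/y)$ by a bounded amount. Taking $y=\psi_+(t)$ and integrating,
we see that $\sum_j\delta_j<\infty$ if and only if $I(\psi_+)<\infty$. In that case $\eps_j\to0$.

\begin{lemma}\label{lem:stability}
Let $0\le X\le1$, $b\in\R$ and $j\ge0$. If $\P(X>b)\le(2n)^{-2T_j}$, then
$$
\P(Y_N>b+\eps_j)\le(2n)^{-\max(T_j,\,N/2)}\,,\quad\text{for every }N\ge0\,.
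$$
\end{lemma}

\begin{proof}
Write $T=T_j$ and $\delta=\delta_j$. We first prove that
\begin{equation}\label{eq:onestep}
\P(Y_T>b+\delta)\le(2n)^{-2T_{j+1}}\,.
\end{equation}
The hypothesis forces $b\ge0$, so this is trivial if $\delta=1$. Otherwise $\psi_+(\delta)\ge2/T$.

Suppose that $Y_T>b+\delta$, and descend from the root to a leaf, always choosing a child of largest value. The values along this
path do not decrease as we descend, so they all exceed $b+\delta$. Call a vertex other than the root \textit{accompanied} if one of its
siblings has value greater than $b$. If a vertex of the path has value $z$, is in position $i$, and is not accompanied, then the value of its parent is at most
$$
K\big(b\one+(z-b)e_i\big)\le z-\psi_+(z-b)\le z-2/T\,.
$$
As all values lie in $[0,1]$, this happens at most $T/2$ times. So at least $T/2$ vertices of the path are accompanied.

Now fix any path from the root to a leaf. The events that its vertices are accompanied depend on disjoint sets of leaves, and each requires
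one of at most $n^T$ leaves to exceed $b$. They are thus independent, with probabilities at most $n^T(2n)^{-2T}\le(2n)^{-T}$. There
are $n^T$ paths, and at most $2^T$ ways of choosing $T/2$ non-root vertices on each. Hence
$$
\P(Y_T>b+\delta)\le(2n)^{T-T^2/2}\le(2n)^{-T^2/4}\,,
$$
which is \eqref{eq:onestep}.

For $i\ge j$, let $N_i=T_j+\dots+T_{i-1}$, with $N_j=0$; note that $N_i\le T_i$. Iterating \eqref{eq:onestep} gives
$\P(Y_{N_i}>b+\eps_j)\le(2n)^{-2T_i}$. If $N_i\le N\le N_i+T_i$, a union bound over the vertices of height $N_i$ gives
$\P(Y_N>b+\eps_j)\le(2n)^{-T_i}$. Finally, $T_i\ge\max(T_j,N/2)$.
\end{proof}

\section{A limit theorem for tame location statistics}\label{sec:limit}

\begin{theorem}\label{th:main}
Let $K$ be a tame location statistic, and let $X$ be a bounded random variable. Then $\K^{(N)}(X)$ converges in distribution.
\begin{itemize}
\item[\rm a)] If $K$ is locally a selector $H$ with $0<\omega_H<1$, the limit either is a constant, or takes two values $a<b$ with
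respective probabilities $\omega_H$ and $1-\omega_H$.
\item[\rm b)] In every other case the limit is a constant.
\end{itemize}
If the limit is a constant and both $I(\psi_+)$ and $I(\psi_-)$ are finite, the convergence is almost sure.
\end{theorem}

\begin{proof}
By rescaling and duality, we may assume that $0\le X\le1$ and $I(\psi_+)<\infty$. The set $\mathcal L$ of limit points is nonempty and closed, and
$\K$ maps it into itself.

Let $\nu\in\mathcal L$ and $b=\max\supp\nu$. Given $\eps>0$, choose $j$ with $\eps_j\le\eps$, and then $M$ with
$\P(Y_M>b+\eps)\le(2n)^{-2T_j}$. By Lemma \ref{lem:stability},
$$
\P(Y_{M+N}>b+2\eps)\le(2n)^{-N/2}\,,\quad\text{for all }N\ge0\,.
$$
Thus $\limsup Y_N\le b$ almost surely, and every member of $\mathcal L$ is carried by $[0,b]$. As $\nu$ was arbitrary,
\textit{the supports of all the members of $\mathcal L$ have the same maximum $b$}. If also $I(\psi_-)<\infty$, then by duality they have the same minimum
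$a$, and $\liminf Y_N\ge a$ almost surely. This proves the last assertion of the theorem.

If $K$ is not locally a selector, Theorem \ref{th:conc} says that $\mathcal L$ consists of point masses. So its only member is the point mass at $b$.

Suppose now that $K$ is locally a selector $H$. Since $\psi_+>0$ on $(0,\infty)$, we have $H(e_i)=0$ for all $i$; so $H$ is not a projection, and $\omega_H<1$.
Let $\nu\in\mathcal L$. By Theorem \ref{th:conc} and Lemma \ref{lem:rigid}\,a), $\K^{(N)}\nu=\H^{(N)}\nu$ for all $N$. These laws belong to
$\mathcal L$, and so does their limit $\nu_\infty$, which exists by \eqref{eq:module}.

If $\omega_H=0$, then $\nu_\infty$ is the point mass at $\min\supp\nu$. Hence $\min\supp\nu=b$, and $\nu$ is the point mass at $b$.

If $0<\omega_H<1$, then $H(-e_i)=0$ for all $i$. So $\psi_-(t)=t$ for small $t$, and the supports of the members of $\mathcal L$ have a common minimum $a$.
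If $a=b$ we are done. Otherwise, let $a<t<b$. If $\nu([0,t])\ne\omega_H$, then by \eqref{eq:module} the law $\nu_\infty$ is carried
by $[a,t]$ or by $[t,b]$. This is impossible, as its support contains $a$ and $b$. So $\nu([0,t])=\omega_H$ for all $t\in(a,b)$,
and $\nu$ has mass $\omega_H$ at $a$ and $1-\omega_H$ at $b$.

In all cases $\mathcal L$ has a single member, of the stated form.
\end{proof}

Without tameness, one can still say exactly which statistics concentrate.

\begin{corollary}
For a location statistic $K$, the following are equivalent:
\begin{itemize}
\item[\rm i)] $\Var\K^{(N)}(X)\to0$ for every bounded $X$;
\item[\rm ii)] no law whose support has exactly two points is fixed by $\K$;
\item[\rm iii)] $K$ is neither locally a projection nor locally a selector $H$ with $0<\omega_H<1$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly i) implies ii). If iii) fails, $\K$ fixes a law with support $\{0,d\}$ for small $d$. If iii) holds, then
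i) follows from Theorem \ref{th:conc} when $K$ is not locally a selector, and from Example \ref{ex:tame} and Theorem \ref{th:main} when it is.
\end{proof}

\subsection{Sharpness of the integral condition}

An integral of the form \eqref{eq:loglog} is familiar from Levinson's theorem on normal families \cite{Le}. The next result shows that it
is also the exact threshold in our problem. It applies, for instance, to $\psi(t)=\exp(-e^{1/t})$.

\begin{theorem}\label{th:sharp}
Let $\psi$ be nondecreasing and $1$-Lipschitz on $[0,1]$, with $0<\psi(t)\le t/2$ for $t>0$ and $I(\psi)=\infty$. There is a symmetric
location statistic $K$ on $\R^2$, with $\psi_+\ge\psi$ and $\psi_-\ge\psi$ on $[0,1]$, such that for $X$ uniform on $[0,1]$,
$$
\Var Y_N\to0\,,\qquad\liminf_{N\to\infty}\E Y_N=0\,,\qquad\limsup_{N\to\infty}\E Y_N=1\,.
$$
\end{theorem}

Let $\mathcal F$ be the set of nondecreasing $1$-Lipschitz functions $u$ on $[0,1]$ with $\psi(t)\le u(t)\le t-\psi(t)$. It is a nonempty
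complete metric space under the uniform distance. Extend each $u\in\mathcal F$ by $u(t)=u(1)$ for $t>1$, and put
$$
K_u(x,y)=\max(x,y)-u(|x-y|)\,.
$$
This is a symmetric location statistic, with $\psi_+(t)=u(t)$ and $\psi_-(t)=t-u(t)$. Since $0<K_u(t,0)<t$ for $t>0$, it is not locally a selector.

\begin{lemma}\label{lem:climb}
Suppose that $u\in\mathcal F$ equals $\psi$ in a neighbourhood of $0$. If $K=K_u$ and $X$ is uniform on $[0,1]$, then $\limsup\E Y_N=1$.
\end{lemma}

\begin{proof}
In this proof, $\delta_j$ and $\eps_j$ are the numbers of Section \ref{sec:stability} for the dual $K^*$. Since $\psi_-(t)\ge t/2$ near $0$, we have
$\delta_j\le4/T_j$ and $\eps_j\le8/T_j$ for large $j$. Put $L_m=T_{2m}$ and, for $m\ge2$,
$$
d_m=\max\{t\in[0,1]:u(t)\le L_m^{-2}\}\,,\qquad \ell_m=\eps_{2m-2}+10/L_m\,.
$$
Then $\sum\ell_m<\infty$, and $L_{m+1}=L_m^4/512\ge(11L_m)^2$ because $L_m\ge2^{19}$. The sequence $d_m$ is nonincreasing. The number of $m$ with
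$u(t)\le L_m^{-2}$ is $\frac12\log_2\log(e/u(t))+O(1)$, and $I(u)=\infty$; therefore $\sum d_m=\infty$.

For $b\le c$, say that a variable $Z$ with values in $[0,1]$ has property $\mathcal P_m(b,c)$ if
$$
\P(Z<b)\le4^{-2L_{m-1}}\,,\qquad \P\big(Z\ge\min(b+id_m,c)\big)\ge\exp(-L_m^i)\quad\text{for }i=1,2,\dots
$$
We claim that then $\K^{(10L_m)}(Z)$ has property $\mathcal P_{m+1}(b',c')$, where
\begin{equation}\label{eq:step}
b'=\min(b+d_m,c)-\ell_m\,,\qquad c'=c-\ell_m\,.
\end{equation}

Write $L=L_m$. For $i,k\ge0$, set
$$
t_i=\min(b+id_m,c)-\eps_{2m-2}\,,\qquad p_i(k)=\P\big(\K^{(k)}(Z)\ge t_i-kL^{-2}\big)\,.
$$
Lemma \ref{lem:stability}, applied to $K^*$ and $1-Z$ with $j=2m-2$, gives
\begin{equation}\label{eq:p0}
1-p_0(k)\le\min(4^{-16},2^{-k})\,.
\end{equation}
For $i\ge1$ we have $0\le t_i-t_{i-1}\le d_m$, and so $K(t_i,t_{i-1})\ge t_i-L^{-2}$. Consider the event that both arguments of $K$ are at
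least $t_{i-1}-kL^{-2}$ and that one of them is at least $t_i-kL^{-2}$. Computing its probability, we find
\begin{equation}\label{eq:rec}
p_i(k+1)\ge p_i(k)\big(2p_{i-1}(k)-p_i(k)\big)\ge p_i(k)\,p_{i-1}(k)\,.
\end{equation}
As $p_0(k)\ge e^{-1}$ and $p_i(0)\ge\exp(-L^i)$, induction on $k$ yields $p_i(k)\ge\exp(-(L+k)^i)$ for all $i$ and $k$. So, for $i\ge1$,
$$
p_{i+1}(10L)\ge\exp\big(-(11L)^{2i}\big)\ge\exp(-L_{m+1}^i)\,.
$$
Since $\min(b'+id_{m+1},c')\le t_{i+1}-10/L$, this is the second half of $\mathcal P_{m+1}(b',c')$.

For the first half, let $r_k=1-p_1(k)$. By \eqref{eq:p0} and \eqref{eq:rec}, $p_1(k+1)\ge\frac65p_1(k)$ as long as $p_1(k)\le3/4$. Since
$p_1(0)\ge e^{-L}$ and $(6/5)^6>e$, we have $r_k\le1/4$ for some $k\le6L$. Also, \eqref{eq:rec} gives
$$
r_{k+1}\le r_k^2+2\big(1-p_0(k)\big)\,.
$$
By \eqref{eq:p0}, the bound $r_k\le1/4$ persists, and $r_{k+1}\le r_k/4+2^{1-k}$ for $k\ge6L$. By induction, $r_k\le2^{6L-k}$ for $k\ge6L$. In particular
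$r_{10L}\le4^{-2L}$. As $b'=t_1-10/L$, the claim is proved.

Given $\eta\in(0,1)$, choose $m_0\ge2$ with $\exp(-L_{m_0})\le\eta$ and $\sum_{m\ge m_0}\ell_m\le\eta$. The uniform variable $X$ has property
$\mathcal P_{m_0}(0,1-\eta)$. Apply the claim repeatedly. The parameter $c$ stays at least $1-2\eta$, while \eqref{eq:step} gives
$c'-b'=\max(c-b-d_m,0)$. Since $\sum d_m=\infty$, from some step on we have $b=c$. Therefore $\P(Y_N<1-2\eta)\to0$ along a subsequence.
\end{proof}

\begin{proof}[Proof of Theorem {\upshape\ref{th:sharp}}]
Let $E_N(u)$ be the value of $\E Y_N$ for $K=K_u$. By \eqref{eq:lip} and induction, $|K_u^{(N)}-K_v^{(N)}|\le N\|u-v\|_\infty$, so $E_N$ is continuous on $\mathcal F$.
Hence the sets
$$
\mathcal O_k^+=\bigcup_{N\ge k}\{E_N>1-1/k\}\,,\qquad\mathcal O_k^-=\bigcup_{N\ge k}\{E_N<1/k\}
$$
are open. For $u\in\mathcal F$ and $0<\eta<1$, the function $\max(\psi,u-\eta)$ belongs to $\mathcal F$, is within $\eta$ of $u$, and equals $\psi$ on
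$[0,\eta]$. By Lemma \ref{lem:climb}, each $\mathcal O_k^+$ is dense.

The map $u\mapsto u^*$, with $u^*(t)=t-u(t)$ on $[0,1]$, is an isometry of $\mathcal F$ onto itself, and $K_{u^*}(1-x,1-y)=1-K_u(x,y)$ on $[0,1]^2$. So
$E_N(u^*)=1-E_N(u)$, and each $\mathcal O_k^-$ is dense too. By Baire's theorem some $u$ belongs to all the sets $\mathcal O_k^\pm$. Take $K=K_u$; the
variance tends to $0$ by Theorem \ref{th:conc}.
\end{proof}

\begin{remark}
Among the nondecreasing $1$-Lipschitz functions with $0<\psi(t)\le t/2$, the bounds $\psi_\pm\ge\psi$ thus guarantee convergence for all bounded $X$ if and only if
$I(\psi)<\infty$. We do not claim that every individual statistic which is not tame has a divergent sequence of iterates; projections, for one, have none.
\end{remark}

\subsection{Unbounded variables and rate of convergence}

The effect of one large argument is measured by
$$
\theta_i^\pm=\sup_{t>0}\frac{|K(\pm te_i)|}{t}\in[0,1]\,.
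$$
For homogeneous $K$ this is $|K(\pm e_i)|$. We consider exponents $p>0$ such that
\begin{equation}\label{eq:moment}
\sum_{i=1}^n(\theta_i^+)^p<1\qquad\text{and}\qquad\sum_{i=1}^n(\theta_i^-)^p<1\,.
\end{equation}
By Lemma \ref{lem:rigid}\,b), a homogeneous $K$ satisfies \eqref{eq:moment} for all large $p$ unless it is \textit{comparable with a projection},
that is, unless for some $i$ either $K(x)\ge x_i$ for all $x$ or $K(x)\le x_i$ for all $x$.

\begin{theorem}\label{th:rate}
Let $K$ be a location statistic which is not locally a selector, and let $p>0$ satisfy \eqref{eq:moment}. If $\E|X|^p<\infty$, then $Y_N$
converges to a constant $\Lambda(X)$, almost surely and in $L^p$. If $K$ is moreover homogeneous, there are $C>0$ and $\tau\in(0,1)$, depending
only on $K$ and $p$, such that
$$
\|Y_N-\Lambda(X)\|_p\le C\,\tau^N\,\|X\|_p\,,\quad\text{for all }N\ge0\,.
$$
\end{theorem}

We need a version of Lemma \ref{lem:stability} for moments.

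\begin{lemma}\label{lem:tails}
Under \eqref{eq:moment}, there are $R>0$ and $\zeta\in(0,1)$ such that, whenever $a\in\R$, $s>0$ and $\|X-a\|_p\le s$,
$$
\E\,\dist\big(Y_N,[a-Rs,a+Rs]\big)^p\le2\,\zeta^{Np}s^p\,,\quad\text{for all }N\ge0\,.
$$
\end{lemma}

\begin{proof}
Choose $\kappa>1$ with $\kappa\sum_i(\theta_i^+)^p<1$, and $C_0$ with $(x+y)^p\le\kappa x^p+C_0y^p$ for $x,y\ge0$. Let $w\in[0,\infty)^n$, let $w_i$ be
its largest coordinate, and $w'$ the largest of the others. From $w\le w'\one+w_ie_i$ we get $K(w)\le w'+\theta_i^+w_i$. Hence, for $r>0$,
$$
\big(K(w)-r\big)_+^p\le\kappa\sum_j(\theta_j^+w_j)^p+C_0\sum_{j\ne l}w_j^p\,1_{\{w_l>r\}}\,.
$$
If $W\ge0$ and $\|W\|_p\le s$, then independence and Markov's inequality give
$$
\E\big(\K(W)-R_0s\big)_+^p\le\Big(\kappa\sum_j(\theta_j^+)^p+C_0n^2R_0^{-p}\Big)s^p\le\zeta^ps^p\,,
$$
for a large constant $R_0$ and some $\zeta\in(0,1)$. Put $a_0=a$ and $a_{k+1}=a_k+R_0\zeta^ks$. Taking $W=(Y_k-a_k)_+$, we obtain by induction that
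$\|(Y_k-a_k)_+\|_p\le\zeta^ks$. As $a_k\le a+R_0s/(1-\zeta)$, this bounds the upper tail. The lower tail is bounded by duality, enlarging the constants if necessary.
\end{proof}

\begin{proof}[Proof of Theorem {\upshape\ref{th:rate}}]
We use freely that $|x+y|^p\le2^p(|x|^p+|y|^p)$. Lemma \ref{lem:tails} and the Borel--Cantelli lemma give a constant $C_1\ge1$ such that, for all $a$ and all $m\ge0$,
\begin{equation}\label{eq:stay}
\sup_{N\ge m}\|Y_N-a\|_p\le C_1\|Y_m-a\|_p\,,\qquad\limsup_{N\to\infty}|Y_N-a|\le C_1\|Y_m-a\|_p\ \text{ a.s.}
\end{equation}
Let $\sigma(X)=\min_a\|X-a\|_p$, which depends only on the law of $X$. We claim that \textit{for all $s,\eps>0$ there is $m\ge1$ such that
$\sigma(Y_m)\le\eps$ for every $X$ with $\|X\|_p\le s$}.

Let $J=[-Rs,Rs]$ and $\eta>0$. In the compact space of laws $\nu$ on $J$, the sets $\{\nu:\sigma(\K^{(N)}\nu)<\eta\}$, $N\ge1$, are open. By Theorem \ref{th:conc}
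they cover the space. Taking a finite subcover and using \eqref{eq:stay}, we find $M$ such that $\sigma(\K^{(M)}\nu)\le C_1\eta$ for every law $\nu$ on $J$.

Now let $\|X\|_p\le s$. In the tree of height $k+M$, replace the value of each of the $n^M$ vertices of height $k$ by the nearest point of $J$. By
\eqref{eq:lip} and Lemma \ref{lem:tails}, the resulting change at the root has $p$-th absolute moment at most $2n^M\zeta^{kp}s^p$. Therefore
$$
\sigma(Y_{k+M})^p\le2^p\big((C_1\eta)^p+2n^M\zeta^{kp}s^p\big)\,.
$$
Choosing first $\eta$ and then $k$ proves the claim.

By the claim and \eqref{eq:stay}, for each $\eps>0$ there is a constant $a_\eps$ such that $\limsup|Y_N-a_\eps|\le C_1\eps$ almost surely and
$\limsup\|Y_N-a_\eps\|_p\le C_1\eps$. So the $a_\eps$ converge as $\eps\to0$, and $Y_N$ tends to their limit $\Lambda(X)$ in both senses.

Finally, let $K$ be homogeneous, and take $m$ from the claim with $s=1$ and $\eps=1/2$. Translating and rescaling, we get $\sigma(Y_m)\le\sigma(X)/2$ for
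every $X\in L^p$. With \eqref{eq:stay}, this gives $\sigma(Y_N)\le2C_1\tau^N\|X\|_p$, where $\tau=2^{-1/m}$. Let $c_N$ attain the minimum in $\sigma(Y_N)$. Both
$\|Y_{N+1}-c_N\|_p$ and $\|Y_{N+1}-c_{N+1}\|_p$ are at most $C_1\sigma(Y_N)$, and so $|c_{N+1}-c_N|\le C_2\tau^N\|X\|_p$, with $C_2$ depending only on $K$ and $p$.
Since $c_N\to\Lambda(X)$, summing this geometric series completes the proof.
\end{proof}

\begin{remark}[The moment condition]
Let $K$ be homogeneous, and suppose that $\sum_i(\theta_i^+)^p>1$. Choose $q>p$ with $\Theta=\sum_i(\theta_i^+)^q>1$, and let $\P(X>t)=t^{-q}$ for $t\ge1$, so that
$X\in L^p$. Since $K(w)\ge\max_i\theta_i^+w_i$ for $w\ge0$, we have $Y_N\ge\max_v\theta_vX_v$, where $\theta_v$ is the product of the $\theta_i^+$ along the path to the leaf $v$. For $t\ge1$,
$$
\P(Y_N\le t)\le\prod_v\big(1-\theta_v^q\,t^{-q}\big)\le\exp(-\Theta^Nt^{-q})\to0\,.
$$
So $Y_N\to\infty$ in probability. The same argument applies to $\theta^-$, and the critical exponent in \eqref{eq:moment} cannot be lowered. We do not treat the borderline case,
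in which one of the sums equals $1$.
\end{remark}

\begin{remark}[Statistics comparable with a projection]
Let $K$ be homogeneous and not a selector, with $K(x)\ge x_i$ for all $x$. Then, for \textit{every} $X$, the iterates tend in probability to the essential supremum of $X$,
possibly infinite. Indeed, let $t$ be smaller than this supremum. The laws of $\K^{(N)}(\min(X,t))$ increase stochastically to a law $\nu$ fixed by $\K$, which has an atom at $t$.
Under $\nu^{\otimes n}$, the variables $K(x)\ge x_i$ have the same law, so $K(x)=x_i$ on $(\supp\nu)^n$. If $\supp\nu$ had two points, Lemma \ref{lem:rigid}\,a) would make $K$ a
selector. So $\nu$ is the point mass at $t$, and the assertion follows by monotonicity. If $K(x)\le x_i$ for all $x$, the limit is the essential infimum.
\end{remark}

\section{Comparison with earlier laws of large numbers}\label{sec:comparison}

\subsection{Weak and strong laws}

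For a fixed function $K$, the basic hypothesis of Li and Rogers \cite{LR} is that $K(x)\le\sum_i\alpha_ix_i$ for a probability vector $\alpha$ with
$\max_i\alpha_i<1$. This makes the expectations $\E Y_N$ decrease. A location statistic with this property has
$\psi_+(t)\ge(1-\max_i\alpha_i)\,t$, so it is tame. The game of Section \ref{sec:game} shows that tameness is a weaker requirement. On the other hand, \cite{LR} and \cite{Jo} allow
functions which are not location statistics, and which vary with the level or are random; those situations are not covered here.
Nor are the random homogeneous systems of \cite{CDS,Mo}, whose laws spread out instead of concentrating.

As an illustration, let $K=\sum_jc_jx_{j:n}$ be a convex combination of the order statistics $x_{1:n}\le\dots\le x_{n:n}$, with at least two nonzero weights.
Here $\theta_i^+=c_n$ and $\theta_i^-=c_1$. Theorem \ref{th:rate} gives a strong law with exponential rate for $X\in L^p$ whenever $n\max(c_1,c_n)^p<1$, with no further
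condition on the weights. For trimmed means any $p>0$ will do, and for the midrange any $p>\log_2n$. For the arithmetic mean the condition is $p>1$, and
Kolmogorov's law is the borderline case.

\subsection{Central limit}

Hierarchical models of conductivity lead to functions which commute with dilations instead of translations. The weak law of Shneiberg \cite{Sh}
concerns such functions, and assumes convexity. For inputs bounded away from $0$ and $\infty$, convexity may be replaced by a condition at a single point.

\begin{corollary}\label{cor:mult}
Let $G\colon(0,\infty)^n\to(0,\infty)$ be homogeneous and nondecreasing in each variable, with $G(\one)=1$. Suppose that $G$ is differentiable at $\one$, and that its gradient
there is not one of the $e_i$. If $X$ takes values in a compact subset of $(0,\infty)$, then $\mathbf G^{(N)}(X)$ converges almost surely to a constant.
\end{corollary}

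\begin{proof}
The function $K(x)=\log G(e^{x_1},\dots,e^{x_n})$ is a location statistic with $\nabla K(0)=\nabla G(\one)$. Apply part 2) of Example \ref{ex:tame} and Theorem \ref{th:main} to $\log X$.
\end{proof}

The central limit theorems of Wehr and Woo \cite{WW} and Goldstein \cite[Theorem 1.1]{Go} for smooth averaging functions take convergence in probability to a constant as a
hypothesis. For the functions and inputs of Corollary \ref{cor:mult}, that hypothesis holds automatically.

\end{document}
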